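# When Does Algorithmic Advice Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ε-greedy Q-learner sends cheap-talk messages to a Bayesian receiver. Calvano, Possnig and Tolvanen showed that if this process converges, its limit is an equilibrium of a noisy cheap-talk game. I prove that it does converge, almost surely and from every initialization, when exploration persists and the sender's bias is at most $(1-\varepsilon)^2/(6(K-1))$, where $K$ is the number of states. With arbitrarily small reward shocks the exact boundary can be found. For odd $K$ and $\varepsilon\le 1/5$, convergence has probability one if the bias is below $(1+\varepsilon)/(2(K-1))$ and probability zero otherwise. Below this boundary, with $\varepsilon>0$ fixed, every learned language uses $(18K(1-\varepsilon)/\varepsilon)^{1/3}+O(\log K)$ messages and is within $O(1/K)$ of the best policy for the receiver.

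Keywords: cheap talk, Q-learning, convergence, weak acyclicity.
JEL codes: C72, C73, D83.

## 1 Introduction

Consider an algorithm that learns by trial and error what to tell a decision maker who understands its current policy. Each revision of the policy changes the meaning of the messages, and so makes the algorithm's earlier experience obsolete. Will the two ever settle on a language?

Calvano, Possnig and Tolvanen (2024), henceforth CPT, pose this problem in the game of Crawford and Sobel (1982). Their main theoretical result, Proposition 1, is conditional. If the exploration rates have an infinite sum, and *if* the greedy policy and the receiver's response converge, then the limit is a Nash equilibrium of a discrete version of the noisy game of Blume et al. (2007). Their simulations converge without bias and cycle with a substantial one. The proposition does not say when its hypothesis holds.

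This paper gives three results. First, in CPT's model with persistent exploration, convergence need not be assumed when the bias is zero or lies in an explicit range of order $1/K$. The outcome converges to an equilibrium with probability one, whatever the initial Q-values and the learning rate.

Second, I locate the bias at which convergence stops. With exact rewards the algorithm can be trapped by indifference: babbling survives with positive probability at any bias. Arbitrarily small reward shocks remove such traps. For odd $K$ and moderate exploration, a single threshold then separates almost sure convergence from almost sure non-convergence. At CPT's baseline parameters it equals $1.15/28\approx0.041$.

Third, I describe what is learned below the threshold. On a fine grid all possible limits have the same asymptotic shape. The vocabulary grows like the cube root of the number of states, and the greedy policy conveys one third of the state's entropy. This coarse language is nearly optimal given the exploration rate.

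The closest work is Calvano, Possnig and Tolvanen (2026), on a softmax learner with vanishing step sizes, noisy rewards, and small temperature and exploration. Their Theorem 1 is again conditional on convergence. Their Theorem 2 identifies, at zero bias, the equilibria approached with positive probability, and leads to a welfare bound. They also show that learning cannot settle once the bias is large enough relative to the grid. The use of reward noise and the qualitative non-convergence result are therefore theirs. The contributions here are convergence with probability one, its extension to positive bias, the matching threshold at a given exploration rate, and the cube-root law. Since the algorithms differ, the two sets of results are not formally nested.

The proofs borrow several ideas. Deriving convergence from the existence of best-reply paths follows Young (1993); Arslan and Yüksel (2017) apply this method to Q-learning. The potential function is a $k$-means objective, and its one-point update formula is Hartigan's (1975). Milchtaich and Winter (2002) study myopic sorting of one-dimensional types into groups. Sémirat and Forges prove convergence of type-by-type better responses started from the finest partition, and Gordon et al. (2024) study best responses in monotone strategies. Here the starting policy is arbitrary, and exploration can even reverse the order of two interval pools' actions. Finally, the zero-bias game is a problem of quantization for a noisy channel. For optimal design and high-rate analysis of that problem, see Yu et al. (2010) and Dumitrescu (2016).

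## 2 The Model

The state is uniform on $K\ge3$ equally spaced points of $[0,1]$, including the endpoints. There are $K$ messages, and the sender's bias is $b\ge0$. It is convenient to center the states and measure them in grid steps. The states, or *types*, and the bias become
$$X=\{-h,-h+1,\dots,h\},\qquad h=\tfrac{K-1}{2},\qquad \beta=(K-1)b.$$
Action $y$ in state $x$ pays the receiver $-(y-x)^2$ and the sender $-(y-x-\beta)^2$. Call $x+\beta$ the *ideal* of type $x$. The change of units only multiplies payoffs and Q-values by $(K-1)^2$.

A *policy* $\sigma$ assigns a message to each type. In the noisy game $\Gamma_K^\varepsilon(b)$, the intended message is replaced with probability $\varepsilon$ by a uniform one. Put $\lambda=\varepsilon/(1-\varepsilon)$ and
$$y(P)=\frac{\sum_{x\in P}x}{|P|+\lambda}\quad(\emptyset\ne P\subseteq X),\qquad y(\emptyset)=0.\tag{1}$$
The receiver's best response to $\sigma$ is $y_\sigma(m)=y(\sigma^{-1}(m))$. A nonempty set $\sigma^{-1}(m)$ is a *pool*. Unused messages induce the action $0$, and a type $x$ alone in its pool induces $(1-\varepsilon)x$.

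Let $u_\sigma(x,m)=-(y_\sigma(m)-x-\beta)^2$. Its maximizers in $m$ are the *best replies* of $x$. The pair $(\sigma,y_\sigma)$ is a Nash equilibrium of $\Gamma_K^\varepsilon(b)$ exactly when every type sends a best reply. In that case I call $\sigma$ an *equilibrium*.

### 2.1 The Learning Sender

Fix a learning rate $\alpha\in(0,1)$, any initial table $Q_0$, and nonincreasing exploration rates $\varepsilon_t\in(0,1)$ with limit $\varepsilon$. The greedy policy $\sigma_t(x)$ maximizes $Q_t(x,\cdot)$, with ties broken by a fixed order.

In period $t$ a fresh state $x_t$ is drawn. The message $m_t$ is $\sigma_t(x_t)$ with probability $1-\varepsilon_t$ and is uniform otherwise. The receiver's response $y_t$ is given by (1) for $\sigma_t$, with $\varepsilon_t$ in place of $\varepsilon$. Thus $y_t-y_{\sigma_t}\to0$ uniformly. Only the visited entry is updated:
$$Q_{t+1}(x_t,m_t)=(1-\alpha)Q_t(x_t,m_t)+\alpha\big[-(y_t(m_t)-x_t-\beta)^2+\eta_t\big].$$

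Rewards are *exact* if $\eta_t\equiv0$. This is CPT's model with their baseline discount factor of zero. Rewards are *perturbed* if the $\eta_t$ are i.i.d., independent of the other draws, not almost surely constant, and bounded in absolute value by $g/10$. Here $g>0$ is the smallest positive value of $u_\sigma(x,m)-u_\sigma(x,m')$ over all $\sigma,x,m,m'$. The shocks may be arbitrarily small.

## 3 Results

**Definition 1.** A *move* from $\sigma$ reassigns one type $x$ from its message $A$ to a best reply $B\ne A$. It is *neutral* if $y_\sigma(A)=y_\sigma(B)=x$.

A move leaves $y_\sigma$ unchanged exactly when it is neutral. The algorithm's policy changes need not be moves, because they rest on Q-values recorded under earlier policies. The appendix, which contains all the proofs, connects the two.

### 3.1 No Bias and Small Bias

**Theorem 1.** *Let $\varepsilon>0$ and*
$$0\le b\le\frac{(1-\varepsilon)^2}{6(K-1)}.$$
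*With exact or perturbed rewards, almost surely there is a vector $\bar y$ such that $y_t\to\bar y$ and, from some finite time on,*

1. *$(\sigma_t,\bar y)$ is a Nash equilibrium of $\Gamma_K^\varepsilon(b)$;*
2. *the action $\bar y(\sigma_t(x))$ induced by each type $x$ is constant.*

*If in addition $b=0$, rewards are exact, $\varepsilon_t$ is constant and $Q_0\le0$, then $\sigma_t$ itself is almost surely eventually constant.*

The last sentence covers CPT's baseline no-bias experiments. Outside that case, a type may keep making neutral moves, which change labels but not outcomes.

The proof uses the function
$$W(\sigma)=\sum_x\big(x-y_\sigma(\sigma(x))\big)^2+\lambda\sum_m y_\sigma(m)^2 .$$
A biased move need not lower $W$, but the mover can be chosen so that it does.

**Lemma 1.** *Let $\varepsilon>0$ and $\beta\le(1-\varepsilon)^2/6$.*

*(a) If $\sigma$ is not an equilibrium, there is a type that does not send a best reply and all of whose moves strictly lower $W$.*

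*(b) If $\sigma$ is an equilibrium, every move is neutral or strictly lowers $W$.*

### 3.2 Positive Bias: The Threshold

With exact rewards, no bias rules out convergence. To see this, let $\varepsilon_t$ be constant and take $Q_0(x,m)<Q_0(x,1)<-(x+\beta)^2$ for all $x$ and all $m\ne1$. While every type's greedy message is 1, all actions are $0$, and each visit shrinks an entry's distance from $-(x+\beta)^2$ by the factor $1-\alpha$. Message 1 is visited at the highest rate. With positive probability its visit count never falls behind in any row, and babbling lasts forever. Shocks remove outcomes that rest on such ties.

**Definition 2.** A policy is *strict* if it admits no move, except possibly moves of type $0$, alone in its pool, to an unused message.

Every strict policy is an equilibrium. Let $\omega$ be the smallest positive type, so $\omega=1$ for odd $K$ and $\omega=1/2$ for even $K$. Set
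$$\beta^*=\frac{(1+\varepsilon)\,\omega}{2},\qquad b^*=\frac{\beta^*}{K-1}.$$

**Theorem 2.** *Let rewards be perturbed, and suppose $\sum_t\varepsilon_t^N=\infty$ for every $N$.*

*(i) If $\varepsilon\le1/2$ and $b<b^*$, there is almost surely a finite time $\tau$ after which $\sigma_t$ is strict and both its pools and $y_{\sigma_t}$ are constant. In particular $y_t$ converges. If $\varepsilon>0$, then $\mathbf P(\tau>t)\le Ce^{-ct}$ for some $C,c>0$.*

*(ii) If $K$ is odd, $\varepsilon\le1/5$ and $b\ge b^*$, then almost surely neither $\sigma_t$ nor $y_t$ converges. The same holds for every $K$ and $\varepsilon$ if $\beta\ge(1+\varepsilon)/(1-\varepsilon)$.*

The condition on exploration holds whenever $\varepsilon>0$. It also allows slow decay to zero, such as $\varepsilon_t=1/\log(t+3)$.

For intuition, consider the type $-\omega$ just below the prior mean. When it is alone it induces $-(1-\varepsilon)\omega$, while an unused message induces $0$. It strictly prefers the former exactly when $\beta<\beta^*$. The main step is to show that this one inequality suffices for the entire language to organize itself.

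**Lemma 2.** *If $\varepsilon\le1/2$ and $\beta<\beta^*$, a finite sequence of moves leads from any policy to a strict one.*

**Lemma 3.** *Under either set of conditions in Theorem 2(ii), no policy is strict.*

### 3.3 Information and Welfare

Let $n(x)$ be the size of the pool containing $x$. As in CPT, let $I^*(\sigma)$ be the mutual information between the state and the greedy message, divided by $\log K$. Let $U(\sigma)$ be one minus the ratio of the receiver's expected loss to the prior variance, with exploration included.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For every $K$, every $b<b^*$ and every strict $\sigma$,*
$$n(x)=(6\lambda x^2)^{1/3}+O\big((1+|x|)^{1/3}\big),$$
$$|\sigma(X)|=\Big(\frac{18K}{\lambda}\Big)^{1/3}+O(\log K),\qquad I^*(\sigma)=\frac13+O\Big(\frac1{\log K}\Big),$$
$$U(\sigma)=(1-\varepsilon)\Big[1-\frac9{28}\Big(\frac{12\lambda}{K}\Big)^{2/3}\Big]+O\Big(\frac1K\Big).$$
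*The implied constants depend only on $\varepsilon$. The maximum of $U$ over all policies has the same expansion.*

When $\varepsilon>0$, this applies to every limit in Theorem 2(i). It quantifies the pooling of extreme states that CPT observe in simulations. It also shows that this pooling helps the receiver. A fully revealing greedy policy gives $U=(1-\varepsilon)^2$, whereas the learned policies approach $1-\varepsilon$. A message shared by many states is less likely to be an experiment, so the receiver can rely on it more.

## 4 Conclusions

The convergence assumed in CPT's Proposition 1 can be proved, for outcomes, when exploration persists and the bias is small relative to the grid. With small shocks, odd $K$ and $\varepsilon\le1/5$, the question is settled at every bias.

Some cases remain open. I do not treat exact rewards above the bound in Theorem 1, or every schedule with $\sum_t\varepsilon_t=\infty$. For even $K$ or large $\varepsilon$, the threshold is determined only up to a factor independent of $K$. The constants in the tail bound depend on the parameters and give no practical estimate of learning time.

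## Appendix: Proofs

### A.1 Preliminaries

Three facts are used throughout. A type prefers the higher of two actions exactly when its ideal exceeds their midpoint. If some type is not alone, some message is unused. Finally, for $x\notin P$,
$$y(P\cup\{x\})=y(P)+\frac{x-y(P)}{|P|+1+\lambda}.\tag{2}$$
By (2), a move leaves $y_\sigma$ unchanged exactly when it is neutral.

**Lemma 4.** *If every move from $\sigma$ is neutral, then $\sigma$ is strict.*

*Proof.* Suppose $x$ can move from $A$ to $B$, so that both actions equal $x$. Any other type $z$ sending $A$ or $B$ is indifferent between them. It therefore has a best reply other than its own message, and that move is not neutral because $z\ne x$. Hence $x$ is alone, $B$ is unused, and $x=y_\sigma(B)=0$. ∎

Let $v=\max_m u_\sigma(x,m)$. Call row $x$ of $Q$ *accurate* for $\sigma$ if its largest entry exceeds $v-g/2$ and the entries of all non-best replies are below $v-g/2$. Call a time $t$ *good* if all rows of $Q_t$ are accurate for $\sigma_t$. At a good time $\sigma_t$ is an equilibrium.

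For $t$ beyond a deterministic $t_0$, every reward is within $g/5$ of $u_{\sigma_t}(x_t,m_t)$. Best replies then earn at least $v-g/5$, and other messages at most $v-4g/5$. An update therefore keeps an accurate row accurate for $\sigma_t$. Since accuracy depends on $\sigma$ only through $y_\sigma$, we obtain:

**(G)** After a good time $t\ge t_0$, all times are good and all policy changes are neutral moves, until a non-neutral move occurs, if one ever does.

A *script* prescribes $(x_t,m_t)$, as a function of the history, for a bounded number of periods. With perturbed rewards, fix $\theta$ and $\zeta>0$ such that *high* shocks $\eta>\theta+\zeta$ and *low* shocks $\eta<\theta-\zeta$ both have positive probability. A script may then also prescribe a high or a low shock. Enlarge $t_0$ so that replacing $y_t$ by $y_{\sigma_t}$ changes payoffs by at most $\zeta/2$.

Each pair $(x,m)$ has conditional probability at least $\varepsilon_t/K^2$. So, for some $c_0\in(0,1)$, a script of length at most $N$ started at $t$ is followed with conditional probability at least
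$$(c_0\,\varepsilon_{t+N})^N.\tag{3}$$

**Lemma 5.** *Take any history up to $t\ge t_0$ and any type $x$, and let $A=\sigma_t(x)$. Each of the following is achieved by a script that visits only row $x$ and whose length is bounded uniformly in $t$ and the history.*

*(a) If $A$ is a best reply: make row $x$ accurate without changing the policy.*

*(b) If $A$ is not a best reply: make $x$ perform some move, with no other policy change.*

*(c) If rewards are perturbed: make $x$ perform any specified move, with no other policy change.*

*Proof.* All Q-values stay in a fixed bounded interval. If an entry's rewards lie beyond a level $L$ by a fixed margin, repeated visits push the entry monotonically past $L$ in a bounded number of steps. Entries already strictly on the desired side are left alone. Raising the greedy entry, or lowering another entry, never changes the policy.

For (a), take $L=v-g/2$. Raise $A$ above $L$, and lower every non-best reply below $L$.

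For (b), take the same $L$ and a best reply $B$. First lower every non-best reply other than $A$ below $L$. Then raise $B$ above $L$, and then lower $A$ below $L$, stopping at the first policy change. Such a change must occur. The new message is either $B$ or a message other than $A$ whose entry exceeds $L$. In both cases it is a best reply.

For (c), let $B$ be the target and take $L=v+\theta$. With a low shock every message earns less than $L-\zeta/2$. With a high shock $B$ earns more than $L+\zeta/2$. Lower all entries other than $A$ and $B$ below $L$, raise $B$, and lower $A$, stopping at the first policy change. The new message is $B$. ∎

### A.2 Proof of Lemma 1

Write $y_m=y_\sigma(m)$ and $w_m=|\sigma^{-1}(m)|+\lambda$. Message $m$ contributes to $W$ the sum of squared deviations from the mean of its pool, augmented by a mass $\lambda$ at $0$. Reassigning $x$ from $A$ to $B$ therefore changes $W$ by
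$$\Delta W=\frac{w_B}{w_B+1}(y_B-x)^2-\frac{w_A}{w_A-1}(y_A-x)^2.\tag{4}$$
Call a move *safe* if $|y_B-x|\le|y_A-x|$. By (4), a safe move is neutral or strictly lowers $W$. Since $\beta\ge0$, every move with $y_B\le y_A$ is safe. A type that does not send a best reply has no neutral move.

If some type strictly prefers an available action below its own, all its best replies are below its own action, and this type proves (a). So assume there is no such type, as is automatic in (b). In case (a), let $x$ be the highest type not sending a best reply. In case (b), let $x$ be any type. It remains to show that every unsafe move of $x$ strictly lowers $W$.

For such a move, $y_A<y_B$ and $x<(y_A+y_B)/2\le x+\beta$. Put $e=x-y_A$ and $d=y_B-x$. Then
$$|e|<d,\qquad d-e\le2\beta\le(1-\varepsilon)^2/3.\tag{5}$$
Types above $x$ send best replies and strictly prefer $y_B$ to $y_A$, so none sends $A$. Types below $x$ have ideals below $x$ and strictly prefer $y_A$ to $y_B$, so by our assumption none sends $B$.

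Let $j$ be the number of types other than $x$ that send $A$, let $k$ be the number that send $B$, and let $\ell=j+k$. Then
$$w_Ae+w_Bd=\sum_{\sigma(z)=A}(x-z)+\sum_{\sigma(z)=B}(z-x)\ \ge\ S:=\frac{j(j+1)+k(k+1)}2.\tag{6}$$

If $\ell=0$, then $(1-\varepsilon)x=y_A<y_B=0$. This gives $d-e=(1+\varepsilon)|x|\ge1/2$, contradicting (5). Hence $\ell\ge1$. It follows that $S\ge(\ell+1)(\ell+2)/6$, since $S=1$ when $\ell=1$ and $S\ge\ell(\ell+2)/4$ when $\ell\ge2$.

Suppose $\Delta W\ge0$, and put $w=w_A+w_B=\ell+1+2\lambda$. By (4) and the inequalities between means,
$$\frac ed\le\sqrt{\Big(1-\frac1{w_A}\Big)\Big(1-\frac1{w_B+1}\Big)}\le1-\frac12\Big(\frac1{w_A}+\frac1{w_B+1}\Big)\le1-\frac2{w+1}.$$
By (6) and $e<d$, we have $d>S/w$. Therefore
$$d-e>\frac{2S}{w(w+1)}\ge\frac{2S}{(\ell+1)(\ell+2)(1+\lambda)^2}\ge\frac{(1-\varepsilon)^2}3,$$
contradicting (5). ∎

### A.3 Proof of Theorem 1

Start from any history at a time $t\ge t_0$. Apply Lemma 5(b) to the type given by Lemma 1(a), and repeat. Each step lowers $W$, so an equilibrium is reached within $K^K$ moves. Then apply Lemma 5(a) to every row. The combined script ends at a good time with $W$ no larger than at the start. Since $\varepsilon>0$, (3) bounds its probability below by a constant $\pi>0$.

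Let $E$ be the event that, from some time on, all times are good and all policy changes are neutral moves. Let $W_1<\dots<W_J$ be the possible values of $W$. I claim that for every stopping time $s\ge t_0$,
$$\mathbf P(E\mid\mathcal F_s)\ge\pi^i\quad\text{on }\{s<\infty,\ W(\sigma_s)\le W_i\},$$
where $\mathcal F_s$ is the history before period $s$.

With probability at least $\pi$ the script is followed. By (G), either $E$ then occurs or there is a first non-neutral move, made from an equilibrium. Neutral moves preserve $W$, so by Lemma 1(b) this move takes $W$ strictly below $W_i$. That is impossible for $i=1$. For $i>1$, the induction hypothesis applies just after the move. This proves the claim.

Thus $\mathbf P(E\mid\mathcal F_t)\ge\pi^J$ for all $t\ge t_0$, and Lévy's zero-one law gives $\mathbf P(E)=1$. On $E$, the vector $y_{\sigma_t}$ eventually equals some $\bar y$, and assertions 1 and 2 hold.

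For the last assertion, note that $Q_t\le0$ for all $t$. Generate each period from independent draws of a state, an exploration coin and a uniform message. Fix $x$ and $t$, and let $A=\sigma_t(x)$. Let $N_m(s)$ count the periods in $[t,s)$ whose draws would produce $(x,m)$ if the greedy message of $x$ were $A$. Let $D_t$ be the event that $N_A(s)\ge N_m(s)$ for all $m$ and all $s\ge t$.

The differences $N_A-N_m$, for $m\ne A$, have positive drift, so their infima are almost surely finite. Prefixing a long run of visits to $(x,A)$ shows that $\mathbf P(D_t\mid\mathcal F_t)$ is a positive constant. By Lévy's law, $D_t$ almost surely occurs for arbitrarily large $t$.

Take such a $t$ after which all policy changes are neutral. If $\bar y(A)\ne x$, type $x$ has no neutral move. If $\bar y(A)=x$, message $A$ earns $0$ and the others earn at most $0$. Then, up to and including the first switch by $x$,
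$$Q_s(x,A)=(1-\alpha)^{N_A(s)}Q_t(x,A)\ge(1-\alpha)^{N_m(s)}Q_t(x,m)\ge Q_s(x,m).$$
The inequality is strict if it was strict at $t$. So $x$ never switches again. This holds for each of the finitely many types. ∎

### A.4 Proof of Lemma 2

**Step 1: separating the signs.** Since $\beta<\omega$, every nonzero type has an ideal of its own sign. Suppose a negative type $x$ induces an action $\ge0$. It is not alone, so an unused message exists, and $x$ has a move to a message with action $\le0$. Symmetrically, a positive type inducing an action $\le0$ has a move to a message with action $\ge0$. Each such move raises $\sum_m|\sum_{\sigma(z)=m}z|$ by $2|x|$. After finitely many of them, every nonzero type induces an action of its own sign.

If type $0$ now induces a negative action, move it to a best reply. That reply has action $\ge0$, because an unused message exists. Every pool now lies in one of the halves $\{x<0\}$ and $\{x\ge0\}$.

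**Step 2: reduction to one half.** Define a type's *options* as the pools of its own half together with a new pool, whose action is $0$. Actions of the other half are no better for the type than $0$. A best option is therefore a best reply, provided that it is an existing pool or that the type is not alone. Only such moves are used below, so the halves can be treated in turn.

Reflect the negative half. In either half the types are then nonnegative and one unit apart, and the lowest is at most $1$. Type $z$ has ideal $z+\gamma$, where $\gamma=\beta$ in the nonnegative half and $\gamma=-\beta>-1$ in the reflected one. Because $\beta<\beta^*$,
$$\text{a type }z>0\text{ that is alone strictly prefers its own action to }0.\tag{7}$$

For a type $z$ and a set $P'$ of types at most $z$,
$$y(P')\le\max\{(1-\varepsilon)z,\ z-1\}.\tag{8}$$
Indeed, $y(P')$ is a weighted average of types at most $z-1$ and of either $y(\{z\})$ or $0$.

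Call a pool $P$ *dominant* if $y(P)>\min P-2$. Every pool satisfies $y(P)\ge(1-\varepsilon)\min P$. So if there are types below a dominant pool, (8) shows that its action strictly exceeds that of every set of such types, including the empty set.

**Step 3: sorting from the top.** A *stack* is a possibly empty list $P_1,\dots,P_k$ of dominant pools that are consecutive intervals, descending from the top type. Among all reachable policies and their stacks, choose a stack that lexicographically maximizes $(|P_1|,\dots,|P_k|,0,0,\dots)$.

*Claim A. At any reachable policy with this stack, no type below $P_i$ has $P_i$ as a best option.*

Otherwise take the least $i$ for which such a type exists, and let $z=\min P_i-1$. Since $z$ is at least as high as that type, it weakly prefers $y(P_i)$ to all lower actions among its options. By minimality, none of $P_1,\dots,P_{i-1}$ is best for $z$. So $P_i$ is best for $z$, and we can move $z$ there. By (2), the new action is at least $\min\{y(P_i),z\}>z-1$. Hence $P_1,\dots,P_{i-1},P_i\cup\{z\}$ is a larger stack, a contradiction.

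*Claim B. The stack covers the half.*

Suppose the set $R$ of remaining types is nonempty. By Claim A, their best options are pools within $R$ or a new pool. Let $T$ be a pool in $R$ with the highest action. While $T\ne R$, put $z=\max(R\setminus T)$ and $x=\min T$, and proceed as follows.

- If $T$ is a best option for $z$, move $z$ into $T$. The other pools in $R$ have actions at most $\min\{z,y(T)\}$, and none of these rises. The new action of $T$ is at least that minimum, so $T$ remains highest.
- Otherwise $z$ strictly prefers a lower action, so $y(T)>z+\gamma>z-1$. If $x>z$, stop. If $x<z$, then $x$ also strictly prefers that lower action. Moreover $x\le z-1<y(T)$, so $x$ is not alone. Move $x$ to a best option. By (2), $y(T)$ rises, and the receiving pool's action is at most the old $y(T)$. Again $T$ remains highest.

While $x<z$, each move reduces $z-x$ or makes $T=R$. Once $x>z$, the pool $T$ is a top interval of $R$ and can only grow. So the procedure ends. At the end, either $T$ is a top interval of $R$ with $y(T)>z-1=\min T-2$, or $T=R$ and $y(T)\ge0>\min T-2$. In both cases $T$ extends the stack, a contradiction.

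Write $y_i=y(P_i)$. By dominance and Claim A,
$$y_{i+1}<y_i\quad\text{and}\quad\max P_{i+1}+\gamma<\frac{y_i+y_{i+1}}2\qquad(1\le i<k).\tag{9}$$

**Step 4: moving types inward.** Put $P_{k+1}=\emptyset$ and $y_{k+1}=0$. Call $i\le k$ *loose* if $P_i\ne\{0\}$ and $\min P_i+\gamma\le(y_i+y_{i+1})/2$.

Take the largest loose $i$, and let $z=\min P_i$. Then $P_{i+1}$ is a best option for $z$. Indeed, either $y_{i+1}=0$ and there is no lower option, or $i+1$ is not loose and $z+\gamma>(y_{i+1}+y_{i+2})/2$.

Next, $z$ is not alone and $y_i\ge z$. There are three cases. In the first two we get $y_i>z$, which also rules out $P_i=\{z\}$.

- In the nonnegative half, $z\le z+\gamma\le(y_i+y_{i+1})/2<y_i$.
- In the reflected half with $i<k$, we have $z-1\ge\omega$, so (8) gives $y_{i+1}\le z-1-\varepsilon\omega$. Hence
$$y_i\ge2z-2\beta-y_{i+1}\ge z+1+\varepsilon\omega-2\beta>z.$$
- In the reflected half with $i=k$, we have $z=\omega$, and $z$ is not alone by (7). Hence $y_k\ge(2\omega+1)/(2+\lambda)\ge\omega$, since $\lambda\le1$.

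Move $z$ to $P_{i+1}$, increasing $k$ by one if $i=k$. By (2), both $y_i$ and $y_{i+1}$ weakly rise. At least one rises strictly: $y_{i+1}$ if $z>0$, and $y_i$ if $z=0$. So the midpoint inequality in (9) holds at the new boundary and persists at all the others.

The actions also remain strictly ordered. The new $P_i$ has action at least $z$, so it is dominant. If $i>1$, the pool $P_{i-1}$ is dominant by (9) and $\gamma>-1$. Thus (9) is preserved.

Each move raises one type's pool index and leaves the others unchanged. Indices are at most $K$, so eventually no index is loose. Together with (9), this says that every type strictly prefers its own pool to every other option, except that type $0$, if alone, is indifferent to a new pool. Once both halves are treated, the policy is strict. ∎

### A.5 Proof of Lemma 3

Let $\sigma$ be strict. Its pools are intervals, because a best reply for two types is a best reply for every type between them.

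Some message has action $0$, unless $K$ is even and every type is alone. In that exceptional case, the incentive constraint of type $h-1$ gives $h-1+\beta<(1-\varepsilon)(h-\frac12)$. Then $\beta<1/2$, which the hypotheses exclude.

So suppose action $0$ is available. A type $x\ne0$ cannot induce it, since $x$ would then not be alone and could move to an unused message. Thus $x$ strictly prefers its own action to $0$, and
$$\text{the action of each }x\ne0\text{ lies strictly between }0\text{ and }2(x+\beta).\tag{10}$$
Type $0$, if present, induces an action $\ge0$.

Type $h$ induces a positive action and the types sum to zero, so some pool has a negative action. All members of such a pool have negative ideals. Let $-z$ be the highest type with a negative ideal, so $\beta<z\le\beta+1$. Its pool contains only types $\le-z$, so its action is at most $-(1-\varepsilon)z$. By (10), $(1-\varepsilon)z<2(z-\beta)$, that is,
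$$2\beta<(1+\varepsilon)z.\tag{11}$$
Since $z\le\beta+1$, this gives $\beta<(1+\varepsilon)/(1-\varepsilon)$, which settles the second set of conditions.

Now let $K$ be odd and $\varepsilon\le1/5$. Then $\beta<3/2$, so $z\in\{1,2\}$. If $z=1$, (11) gives $\beta<\beta^*$, contrary to hypothesis.

If $z=2$, then $1\le\beta<1+\varepsilon$. By (10), type $-1$ induces an action in $(0,2/5)$. Its pool is an interval that starts at $-1$ and has a positive sum, so it contains $-1,0,1,2$. Its action is therefore at least $2/(4+\lambda)\ge8/17>2/5$, a contradiction. ∎

### A.6 Proof of Theorem 2

(i) After deleting loops, the path in Lemma 2 has at most $K^K$ moves. Implement it with Lemma 5(c), and then apply Lemma 5(a) to each row. From any history this gives a script, of length at most some fixed $N$, that ends at a good time with a strict policy. By (G), the only later policy changes take type $0$, alone, to an unused message. These preserve the pools, the actions and strictness.

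Divide time after $t_0$ into blocks of length $N$. By (3), the probability that no such time is reached in the first $n$ blocks is at most
$$\prod_{j=1}^n\big(1-(c_0\,\varepsilon_{t_0+jN})^N\big).$$
Since $\varepsilon_t$ is nonincreasing, $\sum_j\varepsilon_{t_0+jN}^N=\infty$. The product therefore tends to zero, and does so geometrically if $\varepsilon>0$.

(ii) By Lemmas 3 and 4, every policy admits a non-neutral move. Lemma 5(c) implements one within a block of bounded length. By (3) and the conditional Borel–Cantelli lemma, $y_{\sigma_t}$ almost surely changes infinitely often. It takes finitely many values and $y_t-y_{\sigma_t}\to0$, so neither $\sigma_t$ nor $y_t$ converges. ∎

### A.7 Proof of Theorem 3

Pools are intervals, and each lies in one half. The latter is trivial if all types are alone, and otherwise follows from (10) and $\beta<\omega$. Treat one half as in A.4, with $|\gamma|<1$, but now number its pools $P_1,P_2,\dots$ from the center outward.

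Let $a_i=\max P_i+\frac12$ and $a_0=\min P_1-\frac12$. Pool $i$ has size $n_i=a_i-a_{i-1}$ and mean $c_i=(a_i+a_{i-1})/2$. Define
$$\delta_i=c_i-y_i=\frac{\lambda c_i}{n_i+\lambda},\qquad p_i=n_i+2\delta_i,\qquad q_i=n_i-2\delta_i.$$
Then $y_i=a_i-p_i/2$ and $y_{i+1}=a_i+q_{i+1}/2$. The incentive constraints of the two boundary types put the midpoint of these actions within $1/2$ of $a_i+\gamma$. Hence
$$|q_{i+1}-p_i|\le6.\tag{12}$$

In particular $q_{i+1}\ge-5$, and also $\delta_1\le c_1\le n_1$. So $\delta_i\le3n_i$ and $n_i\le p_i\le7n_i$ for all $i$. If $n_1>1$, the lowest type weakly prefers $y_1$ to an unused message, which gives $(1-\varepsilon)(n_1-1)/2\le y_1\le4$. Thus $n_1=O(1)$.

Using $n_i\delta_i=\lambda c_i-\lambda\delta_i$,
$$p_i^3-q_i^3=12n_i^2\delta_i+16\delta_i^3=6\lambda(a_i^2-a_{i-1}^2)+16\delta_i^3+O(n_i^2).$$
By (12), $q_{i+1}^3-p_i^3=O(n_i^2)$. Summing,
$$p_j^3=6\lambda a_j^2+16\sum_{i\le j}\delta_i^3+O\Big(\sum_{i\le j}n_i^2\Big).\tag{13}$$

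We use (13) three times.

1. We have $\delta_i^3\le9n_i^2\delta_i\le9\lambda n_ic_i$ and $\sum_{i\le j}n_i\le2a_j$. So the right side of (13) is $O(a_j^2)$. Hence $n_j=O(a_j^{2/3})$ for all $j$, and $\sum_{i\le j}n_i^2=O(a_j^{5/3})$.
2. It follows that $p_j^3\ge6\lambda a_j^2-O(a_j^{5/3})$. Since $n_j\ge\max\{1,p_j/7\}$, we get $n_j\ge c\,a_j^{2/3}$ for a constant $c>0$. Then $\delta_j\le\lambda a_j/n_j=O(a_j^{1/3})$, and $\delta_j^3=O(n_j^2)$.
3. Now $p_j^3=6\lambda a_j^2+O(a_j^{5/3})$, so $n_j=(6\lambda a_j^2)^{1/3}+O(a_j^{1/3})$.

For $x\in P_j$ we have $0\le a_j-x\le n_j$. Hence $a_j=O(1+x)$ and
$$0\le a_j^{2/3}-x^{2/3}\le(a_j-x)a_j^{-1/3}=O(a_j^{1/3}).$$
This proves the formula for $n(x)$, and shows that $n(x)$ is of exact order $(1+|x|)^{2/3}$. Consequently
$$|\sigma(X)|=\sum_x\frac1{n(x)}=\frac{6h^{1/3}}{(6\lambda)^{1/3}}+O(\log K)=\Big(\frac{18K}\lambda\Big)^{1/3}+O(\log K),$$
$$I^*(\sigma)=1-\frac{\sum_x\log n(x)}{K\log K}=\frac13+O\Big(\frac1{\log K}\Big).$$

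For welfare, use the notation $w_m,y_m$ of A.2. Message $m$ is received with probability $(1-\varepsilon)w_m/K$, and $W=\sum_xx^2-\sum_mw_my_m^2$. The prior variance is $(K^2-1)/12$. Therefore
$$U(\sigma)=(1-\varepsilon)\Big(1-\frac{12\,W(\sigma)}{K(K^2-1)}\Big).\tag{14}$$
The contribution of pool $i$ to $W$, per member $x$, is
$$\frac{n_i^2-1}{12}+\frac{\lambda c_i^2}{n_i+\lambda}=\Big(\frac1{12}+\frac16\Big)(6\lambda x^2)^{2/3}+O(1+|x|).$$
Summing over $x$ gives $W=\frac3{14}(6\lambda)^{2/3}h^{7/3}+O(K^2)$. Substituting in (14) gives the expansion of $U$.

Finally, neither $U$ nor $W$ depends on the bias, and by (14) a maximizer of $U$ minimizes $W$. At $\beta=0$ every move is safe, so every move from a minimizer of $W$ is neutral. By Lemma 4, that policy is strict for $\beta=0$, and the same expansion applies to it. ∎
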